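# An Exact Law of Robustness for Random Features, Neural Tangent Kernels and General Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal law of robustness of Bubeck and Sellke bounds from below the number of parameters needed to fit data robustly. It holds up to constants and logarithms, and it is the same for all models of a given size. We find the exact threshold for models that are linear in their $p$ parameters. Let $r^*$ be the largest radius at which some parameter vector labels correctly the whole ball around each of $N$ training points. For strongly log-concave inputs, balanced labels and regular feature maps, we prove that
$$r^*=(1+o(1))\sqrt{\operatorname{tr}(\Gamma^{+}\Sigma)/N},$$
where $\Sigma$ is the covariance of the features and $\Gamma$ is the Gram matrix of their gradients. For random features and the neural tangent kernel (NTK) in dimension $d$, robust interpolation at a small relative radius $\delta$ therefore has a sharp transition at $p=\lambda\delta^2Nd$. The constant $\lambda$ is explicit: it equals $\pi/(\pi-2)$ for ReLU random features with $d\ll p\ll d^2$. For a common activation, it is strictly smaller for random features than for the NTK. We also show that every continuous feature map satisfies $r^*\le(1+o(1))\sqrt{p/N}+O(\sqrt{\log N})$, and that the leading constant is optimal.

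## 1 Introduction

Memorizing $N$ labels takes about $N$ parameters. Memorizing them in a way that survives adversarial perturbations takes many more. Following a conjecture of Bubeck, Li and Nagaraj [4], Bubeck and Sellke [5] proved that, for isoperimetric data in dimension $d$, about $Nd$ parameters are necessary. Their bound covers a very large family of models, and for that reason it cannot say which of them attain it.

Bombari, Kiyani and Mondelli [2] asked when over-parameterization is also sufficient, and how the answer depends on the model. They studied the gradient, at a test point, of the minimum-norm interpolator for random features (RF) [20] and for the neural tangent kernel (NTK) [14]. In their regimes, RF with a nonzero linear component are not robust at any width, while the NTK with an even activation reaches the order of magnitude in [5]. These statements concern one training rule, and they hold up to constants or logarithms. They do not tell us what each model is capable of. We therefore ask:

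> *Exactly how many parameters does a given model need in order to fit its data robustly?*

We measure robustness by the *robust radius* $r^*$, the largest attack radius at which adversarial training can reach zero training error. The attack is a worst-case perturbation, with no first-order approximation, and the parameters are unconstrained.

**Main contribution.** We answer the question for models that are linear in their parameters.

- We prove an exact law, $r^*=(1+o(1))\sqrt{\tau/N}$ (Theorem 1). The model and the input distribution enter through a single number $\tau\le p$, which we call the *robust dimension*. No label noise is required.
- For an arbitrary continuous feature map, we prove the universal law with the optimal constant, with no logarithmic factor and no bound on the weights (Theorem 2).
- We compute $\tau$ for RF and for the NTK at polynomial scalings (Theorem 6). Both models attain the universal law up to an explicit constant, whatever the parity of the activation. Per trainable parameter, RF are strictly more robust than the NTK.

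The converse part of the law rests on two tools.

- We build the attack from a flow that moves the data together with an auxiliary Gaussian vector, and that preserves their joint law exactly. Its nonlinear effects are then controlled by second moments at a single time.
- We prove a *relative* law of robustness: adding $q$ parameters to a linear model gains a radius of order at most $\sqrt{q/N}$, at the price of a small fraction of the samples. This turns an approximate attack into an exact one.

## 2 Related work

**Laws of robustness.** The lower bound of [5] has been extended to two-layer networks with arbitrary weights [21], to log-concave inputs [19], and to a margin-based notion for classifiers [25]. Gao et al. [9] show that robustly interpolating every well-separated data set requires VC dimension $\Omega(Nd)$. All these are necessary conditions up to constant or logarithmic factors. To our knowledge, matching leading constants were not known for nonlinear feature maps when $p\gg N$.

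**Capacity.** For the perceptron, exact thresholds go back to Cover [8] and Gardner [10]. Chung, Lee and Sompolinsky [7] extend Gardner's formula from points to balls and manifolds, placed independently and with random orientations in feature space. In our problem the manifolds are images of input balls under one fixed nonlinear map, and there is no rotational invariance.

**Random features and NTK.** The closest work is [2], discussed above. Exact asymptotics of adversarial training are known for linear classifiers [15] and for RF regression [12]. There $N$, $d$ and $p$ are proportional, and Euclidean attacks have norm $O(1)$, against an input norm of $\sqrt d$. We treat radii between $\sqrt{\log N}$ and $\sqrt d$, where the law of robustness has its content. The scalings $d^\ell\ll p\ll d^{\ell+1}$, and the role of Hermite degrees in them, come from [11].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The pseudo-inverse of $A$ is $A^+$, and $B(x,r)$ is a closed ball. The Jacobian of $\Phi:\mathbb R^d\to\mathbb R^p$ is $\nabla\Phi(x)\in\mathbb R^{p\times d}$; it exists almost everywhere if $\Phi$ is Lipschitz. The letter $g$ denotes a standard Gaussian vector.

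We consider sequences of problems with $N\to\infty$, in which everything else may depend on $N$. We write $a\ll b$ for $a=o(b)$, and "w.h.p." for "with probability tending to one". The constants $C,c>0$ do not depend on $N,d,p$.

**Linear models and robust radius.** A continuous feature map $\Phi$ defines the model $f_\theta(x)=\theta^\top\Phi(x)$, with $\theta\in\mathbb R^p$. Let $(x_i,y_i)_{i\le N}$ be training data with $y_i=\pm1$. We say that $\theta$ *$r$-fits* sample $i$ if $y_if_\theta(z)>0$ for all $z\in B(x_i,r)$. The robust radius is
$$r^*=\sup\{r\ge0:\ \text{some }\theta\in\mathbb R^p\ r\text{-fits all }N\text{ samples}\},$$
with $\sup\emptyset=0$. When the inputs have norm about $\sqrt d$, the relative radius is $\delta^*=r^*/\sqrt d$.

**Related notions.** If $y_if_\theta(x_i)\ge1$ for all $i$, then $\|f_\theta\|_{\rm Lip}\ge1/r^*$. Upper bounds on $r^*$ thus imply laws in the Lipschitz form of [5]. Like that form, $r^*$ concerns the fit of the training set. The sensitivity in [2] is instead evaluated at a test point.

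**Robust dimension.** For an input $x\sim\mu$, let
$$\Sigma=\operatorname{Cov}(\Phi(x)),\qquad \Gamma=\mathbb E\big[\nabla\Phi(x)\nabla\Phi(x)^\top\big],\qquad \tau=\operatorname{tr}(\Gamma^+\Sigma).$$
Equivalently, $\tau=\sum_j\operatorname{Var}f_j(x)$, where the $f_j$ form a basis of the model, modulo constants, that is orthonormal for $\mathbb E\langle\nabla f,\nabla f'\rangle$. Hence $\tau$ depends only on the space of functions.

Under Assumption 1 below, the Poincaré inequality gives $\Sigma\preceq\Gamma$, so each term of the sum lies in $[0,1]$. It follows that $\tau\le p$ and that
$$\text{restricting }\theta\text{ to a subspace of codimension }q\text{ changes }\tau\text{ by at most }q.\tag{3.1}$$

## 4 Main Result for General Linear Models

**Assumption 1 (Data distribution).** The pairs $(x_i,y_i)$ are i.i.d., with $y_i\in\{\pm1\}$ and $\mathbb Ey_i=0$. The law $\mu$ of $x_i$ has density $e^{-H}$, where $H$ is smooth and $\nabla^2H\succeq I$.

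The main example is $\mu=\mathcal N(0,I_d)$. The label may depend on the input in any way.

**Assumption 2 (Over-parameterization).** $N\log N\ll p$.

**Assumption 3 (Non-redundant features).** We have $\operatorname{tr}\Gamma=O(p)$, and all but $o(p)$ eigenvalues of $\Sigma$ exceed a constant $c>0$.

For the last assumption, put $\bar r=\sqrt{p/N}$. Given a Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^p$, define
$$\operatorname{Rem}_\Psi(\theta,x)=\sup_{\|u\|\le\bar r}\big|\theta^\top\big(\Psi(x+u)-\Psi(x)-\nabla\Psi(x)u\big)\big|.$$
We call $\Psi$ *locally linear* if
$$\|\Psi\|_{\rm Lip}^2=o(N)\qquad\text{and}\qquad \mathbb E_{g,x}\operatorname{Rem}_\Psi(g,x)=o(\bar r\sqrt p).$$
Let $\mathcal L=-\Delta+\nabla H\cdot\nabla$, acting on each coordinate.

**Assumption 4 (Regularity).** The map $\Phi$ is locally linear. For each fixed $\varepsilon>0$ there is a smooth, locally linear $\Psi$ such that, for large $N$,
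$$\mathbb E\|\nabla\Phi-\nabla\Psi\|_F^2\le\varepsilon^2p,\qquad \mathbb E\|\mathcal L\Psi\|^2=O(p).$$

Local linearity is required only for a *random* parameter vector at a *random* input, a property familiar from random networks [3]. Other parameter vectors may give highly nonlinear functions on the attack balls. The second part of the assumption lets us include non-smooth features such as ReLU.

**Theorem 1 (Exact law).** *Under Assumptions 1–4, we have $\tau=\Theta(p)$ and, w.h.p.,*
$$r^*=(1+o(1))\sqrt{\tau/N}.$$

Thus robust interpolation at radius $r$ is possible when $\tau$ exceeds $Nr^2$ by a fixed factor, and impossible when it falls short by a fixed factor. If $\tau$ is replaced by $p$, the upper bound needs no regularity.

**Theorem 2 (Universal law with optimal constant).** *Let Assumption 1 hold, and let $\Phi:\mathbb R^d\to\mathbb R^p$ be any continuous map. With probability at least $1-C/N$,*
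$$r^*\le\Big(1+C\sqrt{\tfrac{\log N}{N}}\Big)\sqrt{\frac pN}+C\sqrt{\log N},$$
*where $C$ is an absolute constant.*

**Comparison with the universal law.** When $p\gg N\log N$, Theorem 2 gives $\sqrt d\,\|f_\theta\|_{\rm Lip}\ge(1-o(1))\sqrt{Nd/p}$ for every interpolator. This is the bound of [5] for linear models, without logarithms, weight bounds or label noise. The constant is attained: for Gaussian inputs, the map that keeps $p\le d$ coordinates has $\tau=p$.

**Large regular models cannot attain it.** Let the inputs be standard Gaussian and $p\gg d^\ell$. On a subspace of codimension $O(d^\ell)$, the function $f_\theta$ has no Hermite component of degree $1,\dots,\ell$. There, $\operatorname{Var}f_\theta\le\mathbb E\|\nabla f_\theta\|^2/(\ell+1)$. By (3.1),
$$\tau\le(1+o(1))\,\frac{p}{\ell+1}.\tag{4.1}$$

### 4.1 Outline of the Argument of Theorem 1

By Lemmas B.1 and B.2, we may work in the *normalized setting*: Assumptions 1–4 hold, the labels are independent of the inputs, and
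$$\mathbb E\Phi=0,\qquad\Gamma=I,\qquad\Sigma\preceq I,\qquad\tau=\operatorname{tr}\Sigma=\Theta(p).$$
In these coordinates, $N\tau$ is the mean squared Frobenius norm of the interaction matrix of [2].

**Step 1. Fitting every ball below the threshold.**

**Theorem 3.** *In the normalized setting, $r^*\ge(1-o(1))\sqrt{\tau/N}$ w.h.p.*

*Proof sketch.* For $\theta=\sum_iy_i\Phi(x_i)$, we expect a margin $\tau$ and a gradient of norm $\sqrt{N\tau}$ at each sample. Their ratio is the claimed radius. To control the function on whole balls, we project $\theta$ onto a convex set of well-behaved parameters. To make the fit hold at all samples, we average over subsamples. See Appendix C.1.

**Step 2. Above the threshold, the solutions form a thin set.** Let $w(T)=\mathbb E\sup_{\theta\in T\cup\{0\}}\langle\theta,g\rangle$ denote the Gaussian width.

**Theorem 4.** *In the normalized setting, fix $\eta,\alpha\in(0,1)$. Take $n\in[N/4,N]$ inputs $X\sim\mu^{\otimes n}$ with any fixed labels, and put*
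$$r=\sqrt{\tau/n}+4\eta\sqrt{p/n}.$$
*Let $\mathcal C(X)$ be the set of unit vectors that $r$-fit at least $(1-\beta)n$ samples. There is a constant $\beta>0$ such that $\mathbb E\,w(\mathcal C(X))\le\alpha\sqrt p$ for large $N$.*

*Proof sketch.* Given an independent Gaussian vector $h$, we move the inputs to points $z_i$ such that $\sum_iy_i\Phi(z_i)\approx-\eta\sqrt n\,h$. Almost all of them move by at most $r$. Every $\theta\in\mathcal C(X)$ is nearly nonnegative on this sum, so it cannot correlate with $h$. See Appendix C.2.

**Step 3. From thin to empty.** A thin set misses some subspace of small codimension. The next result shows that the remaining directions add little robustness.

**Theorem 5 (Relative law).** *Let $\mu$ be as in Assumption 1 and let $\Phi$ be continuous. Take $n$ inputs $X\sim\mu^{\otimes n}$ with fixed labels, $n/2$ of each sign. Let $U\subseteq\mathbb R^p$ be a subspace of codimension $q\ge1$, and let $s\in\{1,\dots,n\}$. Suppose that, with probability at least $1-\varepsilon$, no $\theta\in U$ $r$-fits more than $n-s$ samples. Then, with probability at least $1-2\varepsilon-4/n$, the robust radius of the full model is at most*
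$$r+2\sqrt{q/s}+C\sqrt{\log n}.$$

The proof, in Appendix C.3, uses the convex partitions behind Gromov's waist inequality. The case $U=\{0\}$ gives Theorem 2. Appendix C.4 combines the three steps.

## 5 Main Result for Random Features and NTK

Let $\mu=\mathcal N(0,I_d)$. Let $V\in\mathbb R^{k\times d}$ have i.i.d. rows $v_j$, uniform on the unit sphere and independent of the data. The two models are
$$\Phi_{\rm RF}(x)=\phi(Vx),\quad p=k,\qquad\qquad\Phi_{\rm NTK}(x)=\phi'(Vx)\otimes x,\quad p=kd.$$
We call a function *admissible* if it is Lipschitz and not affine, and its derivative is Lipschitz between finitely many breakpoints.

**Assumption 5 (Activation function).** For RF, $\phi$ is admissible. For the NTK, $\phi'$ is admissible.

Softplus, $\tanh$ and $\cos$ satisfy both conditions. ReLU satisfies the first.

**Assumption 6 (Scaling).** We have $N\log N\ll p\ll Nd$ and $p\le d^C$. For the NTK, we also have $d\ll N$.

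Let $\hat\phi_m$ be the coefficients of $\phi$ in the orthonormal Hermite basis $(h_m)$.

**Theorem 6.** *Let Assumptions 1, 5 and 6 hold, with Gaussian inputs. For both models, $r^*=(1+o(1))\sqrt{\tau/N}$ and $\tau=\Theta(p)$ w.h.p. If moreover $d^\ell\ll p\ll d^{\ell+1}$ for a fixed integer $\ell\ge0$, then w.h.p.*
$$\delta^*=(1+o(1))\sqrt{\frac{p}{\lambda Nd}},$$
*where*
$$\lambda_{\rm RF}=\frac{\sum_{m>\ell}m\,\hat\phi_m^2}{\sum_{m>\ell}\hat\phi_m^2},\qquad\lambda_{\rm NTK}=\frac{\sum_{m>\ell}m^2\,\hat\phi_m^2}{\sum_{m>\ell}m\,\hat\phi_m^2}.$$

*Proof sketch.* Cancelling the Hermite components of degree at most $\ell$ costs $o(p)$ parameters. On the remaining directions, $\Sigma$ and $\Gamma$ are nearly multiples of the identity, and their ratio is the mean of the surviving degrees. See Appendix D.

**Random features versus NTK.** By Cauchy–Schwarz, $\lambda_{\rm RF}<\lambda_{\rm NTK}$ for every activation that satisfies both parts of Assumption 5. At an equal number of trainable parameters, RF therefore tolerate strictly larger attacks. This does not contradict [2], which concerns the minimum-norm interpolator. It shows that, for robust fitting of the training set, the RF class itself has no handicap.

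**Impact of the activation function.** The coefficients of degree at most $\ell$ do not appear in $\lambda$. In particular, once $p\gg d$, the condition $\mathbb E\phi'=0$ that matters in [2] plays no role. For ReLU features,
$$\lambda_{\rm RF}=\frac{\pi}{\pi-1},\quad\frac{\pi}{\pi-2},\quad\frac{\pi-2}{\pi-3}\qquad\text{for }\ell=0,1,2.$$
Admissible activations that approximate $h_{\ell+1}$ in Gaussian Sobolev norm bring $\lambda_{\rm RF}$ arbitrarily close to $\ell+1$. By (4.1), no model covered by Theorem 1 does better.

**Constant relative radius.** The theorem holds along every sequence with $p/(Nd)\to0$. A diagonal argument then gives, for each $\varepsilon>0$, a constant $\gamma>0$ with the following property. If $p\ll Nd$ is replaced by $p\le\gamma Nd$, the formula holds within a factor $1\pm\varepsilon$, with probability at least $1-\varepsilon$ for large $N$.

## 6 Conclusions

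For regular linear models, the law of robustness is a sharp transition located at $\tau=Nr^2$. The parameter count bounds $\tau$ from above, and the ratio $p/\tau$ distinguishes between models, activations and input distributions.

Our results concern the training set and make no claim about robust test error. We do not determine the exact constant at a fixed relative radius, where the curvature of the features should matter. We also do not know whether irregular feature maps can beat the radius implied by (4.1), or what replaces $\tau$ when the features are trained.

## A Results Used from the Literature

**Concentration.** The measure $\mu$, its powers, and their normalized restrictions to convex bodies are 1-Lipschitz images of a standard Gaussian [6]. Each of them therefore satisfies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. For 1-Lipschitz $f$, and for a set $A$ of measure at least $a$, each also satisfies
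$$\mathbb P(f>\mathbb Ef+t)\le e^{-t^2/2},\tag{A.1}$$
$$\mathbb P\big(\operatorname{dist}(x,A)>\sqrt{2\log(1/a)}+t\big)\le e^{-t^2/2}.\tag{A.2}$$

**Gaussian comparison.** Let $\mathsf N$ be a seminorm and $G$ a centered Gaussian vector with covariance $\preceq a^2I$. Jensen's inequality gives
$$\mathbb E\,\mathsf N(G)\le a\,\mathbb E\,\mathsf N(g).\tag{A.3}$$
Let $F$ be $L$-Lipschitz on $B(0,r)\subset\mathbb R^d$, with $F(0)=0$. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{\|u\|\le r}|g^\top F(u)|\le2Lr\sqrt d.\tag{A.4}$$

**Gordon's escape theorem** [24, Theorem 9.4.7]. Let $T$ be a set of unit vectors and $q\ge Cw(T)^2$. A uniformly random subspace of codimension $q$ misses $T$ with probability at least $1-2e^{-cq}$.

**Stein kernels** [17, Proposition 3.1]. Let $Z$ be a centered random vector and $T$ a random matrix. Suppose that $\mathbb E[Z\varphi(Z)]=\mathbb E[T\nabla\varphi(Z)]$ for all smooth Lipschitz $\varphi$. Then $W_2(Z,g)^2\le\mathbb E\|T-I\|_F^2$, where $W_2$ is the Wasserstein distance.

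**Gromov's partition theorem** ([1, Theorem 2.1]; see also [16, Section 3]). Let $F$ map the convex bodies contained in a Euclidean ball to $\mathbb R^q$, continuously in the Hausdorff metric. The ball has a finite partition, up to null sets, into convex bodies with a common value of $F$. Each body lies within distance 1 of an affine subspace of dimension at most $q+1$. (This is trivial if $q$ is at least the ambient dimension.)

## B Useful Lemmas

**Lemma B.1.** *Under Assumption 1, the data can be coupled with i.i.d. points $x_i'\sim\mu$, independent of the labels, such that $\max_i\|x_i-x_i'\|\le C\sqrt{\log N}$ with probability at least $1-1/N$.*

*Proof.* Let $\nu$ be the law of $x$ given either value of $y$, so that $\nu\le2\mu$. Let $a=N^{-2}$ and $t=2\sqrt{2\log(2/a)}$. Write $A^t$ for the closed $t$-neighborhood of a closed set $A$.

If $\mu(A)\le a/2$, then $\nu(A)\le a$. Otherwise $\mu(A^t)\ge1-a$ by (A.2). In both cases $\nu(A)\le\mu(A^t)+a$. By Strassen's theorem [23], there is a coupling of $\nu$ and $\mu$ with $\mathbb P(\|x-x'\|>t)\le a$. Apply it independently to each sample. ∎

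Moving every input by at most $t$ changes $r^*$ by at most $t$. In Theorems 1 and 2 we may thus take the labels independent of the inputs.

**Lemma B.2.** *Under Assumptions 1–4, there is $A\in\mathbb R^{p\times p'}$, with $p'=p-o(p)$, such that $\Phi'=A^\top\Phi$ satisfies Assumptions 2 and 4 and*
$$\mathbb E\Phi'=0,\qquad\Gamma'=I,\qquad\tau'=\tau-o(p)=\Theta(p).$$

*Proof.* Take the span of the eigenvectors of $\Sigma$ with eigenvalue above $c$, and intersect it with $(\mathbb E\Phi)^\perp$. This subspace has dimension $p'=p-o(p)$, and on it $\theta^\top\Gamma\theta\ge\theta^\top\Sigma\theta\ge c\|\theta\|^2$. Let the columns of $A$ be a basis of it with $A^\top\Gamma A=I$.

Then $\|A\|_{\rm op}^2\le1/c$. Since $\operatorname{Rem}_\Psi(\cdot,x)$ is a seminorm, (A.3) shows that Assumption 4 is preserved. By (3.1), $\tau'=\tau-o(p)$. Finally, Cauchy–Schwarz gives $\tau'\ge c\operatorname{tr}(A^\top A)\ge c\,p'^2/\operatorname{tr}\Gamma=\Omega(p)$. ∎

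Assumption 3 is used only to reach this normalization, and the proofs in the normalized setting do not invoke it again. We work in that setting until the end of Appendix C.2, and write $\Lambda=\|\Phi\|_{\rm Lip}$. Note that
$$\Lambda\bar r=o(\sqrt p),\qquad\Lambda\sqrt{\log N}=o(\sqrt p),\qquad\sqrt{\log N}=o(\bar r).$$

**Lemma B.3.** *Let $S=\sum_{i\le m}y_i\Phi(x_i)$, with $m\le N$ and fixed signs $y_i$. Then $W_2(S,\mathcal N(0,m\Sigma))=o(\sqrt{Np})$, uniformly in $m$ and the signs.*

*Proof.* We use a Stein kernel for a push-forward measure, as in [18]. By the Poincaré inequality and the Riesz representation theorem, there is a map $u:\mathbb R^d\to\mathbb R^p$ such that
$$\mathbb E[\Phi\varphi]=\mathbb E[\nabla u\,\nabla\varphi]\ \text{ for all Lipschitz }\varphi,\qquad\mathbb E\|\nabla u\|_F^2\le\mathbb E\|\Phi\|^2\le p.$$
Put $T=\sum_i\nabla u(x_i)\nabla\Phi(x_i)^\top$. The chain rule gives $\mathbb E[S\varphi(S)]=\mathbb E[T\nabla\varphi(S)]$. Moreover $\mathbb ET=m\Sigma$ and, by independence, $\mathbb E\|T-m\Sigma\|_F^2\le m\Lambda^2p$.

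For $\eta\in(0,1)$, let $S'=S+\eta\sqrt Ng$ and $M=m\Sigma+\eta^2NI$. The vector $M^{-1/2}S'$ has Stein kernel $M^{-1/2}(T+\eta^2NI)M^{-1/2}$. Hence
$$W_2(S',\mathcal N(0,M))\le\sqrt{2N}\cdot\frac{\Lambda\sqrt{mp}}{\eta^2N}\le\frac{2\Lambda\sqrt p}{\eta^2}.$$
Removing the added Gaussian from both sides costs $2\eta\sqrt{Np}$. Take $\eta=(\Lambda^2/N)^{1/6}$. ∎

**Lemma B.4.** *Let $z_1,\dots,z_m$ be i.i.d. from $\mu$, with $m\le N$. There is a random variable $Q\ge0$ with $\mathbb EQ=o(\sqrt{Np})$ such that, for all $J\subseteq[m]$ and all signs,*
$$\Big\|\sum_{i\in J}y_i\Phi(z_i)\Big\|\le\sqrt{|J|p}+Q.$$

*Proof.* Let $\xi_i=\Phi(z_i)$ and $Z=\max_{s\in[-1,1]^m}\big|\sum_{i\ne j}s_is_j\langle\xi_i,\xi_j\rangle\big|$. The inequality holds with
$$Q=\sqrt N\max_i(\|\xi_i\|-\sqrt p)_++\sqrt Z.$$
By (A.1), the maximum has mean $O(\Lambda\sqrt{\log N})=o(\sqrt p)$. It remains to bound $Z$.

For $T\subseteq[m]$ and a fixed orthogonal projection $P$, let
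$$M_T(P)=\max_s\Big\|P\sum_{i\in T}s_i\xi_i\Big\|=\sup_{\|\theta\|\le1}\sum_{i\in T}|\langle\theta,P\xi_i\rangle|.$$
Symmetrization, contraction and $\Sigma\preceq I$ give $\mathbb EM_T(P)\le m+4\sqrt{m\operatorname{rank}P}$.

An off-diagonal sum equals four times the average, over uniformly random $T$, of its part with $i\in T$ and $j\notin T$. This part is at most $M_T(P)M_{T^c}(I)$, where $P$ projects onto the span of $(\xi_j)_{j\notin T}$. Conditioning on these vectors, we obtain $\mathbb EZ\le4\cdot5m\cdot5\sqrt{mp}=o(Np)$. ∎

**Lemma B.5.** *Let $\Psi$ be locally linear, $\|M\|_{\rm op}\le1$ and $f=(Mg)^\top\Psi$. Suppose that $s^2:=\mathbb E_{g,x}\|\nabla f(x)\|^2=O(p)$. Then $\mathbb E(\|\nabla f(x)\|-s)_+=o(\sqrt p)$.*

*Proof.* Fix $\eta>0$, and call $x$ *flat* if $\operatorname{Rem}_\Psi(Mg,x)\le\eta\bar r\sqrt p$. Two facts hold w.h.p. over $g$.

First, the flat points have measure $1-o(1)$, by (A.3) and Markov's inequality. Second, $(\mathbb E_x\|\nabla f\|^2)^{1/2}\le s+\eta\sqrt p$, because the left side is an $o(\sqrt p)$-Lipschitz function of $g$ with mean at most $s$.

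Fix such a $g$. By Markov's inequality, the flat points $x'$ with $\|\nabla f(x')\|\le s+2\eta\sqrt p$ have measure $\Omega(1)$. Since $\bar r\to\infty$, (A.2) shows that w.h.p. $x$ is flat and within $\bar r/2$ of such an $x'$.

On $B(x,\bar r/2)$, the tangent approximations of $f$ at $x$ and at $x'$ then differ by at most $2\eta\bar r\sqrt p$. Their gradients therefore differ by at most $4\eta\sqrt p$. So $\|\nabla f(x)\|\le s+6\eta\sqrt p$ w.h.p. By Cauchy–Schwarz, the exceptional event contributes $o(\sqrt p)$ to the mean. As $\eta$ is arbitrary, the claim follows. ∎

## C Proofs for General Linear Models

### C.1 Proof of Theorem 3

Fix $\eta\in(0,1/4)$, and put $r=(1-4\eta)\sqrt{\tau/N}\le\bar r$ and $a=(1+\eta)r\sqrt{N\tau}$. Let $\xi_i=y_i\Phi(x_i)$ and $S_T=\sum_{i\in T}\xi_i$.

**A convex set of good parameters.** Define
$$\mathsf N(\theta)=\mathbb E_x\sup_{z\in B(x,r)}|f_\theta(z)|,\qquad\Theta=\{\theta:\mathsf N(\theta)\le a\}.$$
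Let $\Pi$ be the Euclidean projection onto $\Theta$, and $R(v)=v-\Pi(v)$. As for any closed convex set,
$$\|R(v)-R(v')\|^2\le\langle R(v)-R(v'),v-v'\rangle.\tag{C.1}$$

Since $\Gamma=I$ and $\Sigma\preceq I$, we have $\mathsf N(\theta)\le(1+r)\|\theta\|+\mathbb E_x\operatorname{Rem}_\Phi(\theta,x)$. Let $G\sim\mathcal N(0,m\Sigma)$ with $m\le N$. W.h.p., $\|G\|\le(1+o(1))\sqrt{N\tau}$, and the remainder term is $o(\bar r\sqrt{Np})$ by (A.3). Thus $G\in\Theta$ w.h.p.

Since $\|R(G)\|\le\|G\|$, it follows that $\mathbb E\|R(G)\|^2=o(Np)$. The map $R$ is 1-Lipschitz, so Lemma B.3 gives, uniformly in $T\subseteq[N]$,
$$\mathbb E\|R(S_T)\|^2=o(Np).\tag{C.2}$$

**One more sample barely changes $R$.** Let $\Delta(v)=\mathbb E_\xi\|R(v+\xi)-R(v)\|^2\le p$, where $\xi$ is a fresh copy of $\xi_1$. Suppose $N/2\le|T|<N$, and let $T'=T\cup\{j\}$ with $j\notin T$. By (C.1), $\mathbb E\xi=0$ and exchangeability,
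$$\mathbb E\Delta(S_T)\le\mathbb E\langle R(S_{T'}),\xi_j\rangle=\frac{\mathbb E\langle R(S_{T'}),S_{T'}\rangle}{|T'|}=o(p).$$
The last step uses (C.2) and $\mathbb E\|S_{T'}\|^2\le Np$.

From now on, $T$ contains each index independently with probability $1-\eta$. Then $\bar\Delta:=\mathbb E_T\Delta(S_T)$ is $o(p)$ w.h.p. Since $\mathbb P(i\notin T)=\eta$, we have, simultaneously for all $i$,
$$\bar\Delta_i:=\mathbb E_T\Delta(S_{T\setminus i})\le\bar\Delta/\eta.\tag{C.3}$$
This use of subsampling is in the spirit of [22].

**The interpolator.** Let $\hat\theta=\mathbb E_T\Pi(S_T)$. For each $i$,
$$\hat\theta=\theta_i+(1-\eta)\big(\xi_i-e_i(\xi_i)\big),$$
where
$$\theta_i=\mathbb E_T\Pi(S_{T\setminus i}),\qquad e_i(\xi)=\mathbb E_T\big[R(S_{T\setminus i}+\xi)-R(S_{T\setminus i})\big].$$
The vector $\theta_i$ and the map $e_i$ do not depend on sample $i$. The following three bounds hold w.h.p. for all $i$.

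1. By Jensen's inequality, $\mathbb E_x\|e_i(\pm\Phi(x))\|^2\le2\bar\Delta_i$ for each sign, and this norm is $\Lambda$-Lipschitz in $x$. By (A.1) and (C.3), $\|e_i(\xi_i)\|\le(2\bar\Delta_i)^{1/2}+2\Lambda\sqrt{\log N}=o(\sqrt p)$.
2. By convexity, $\theta_i\in\Theta$. By Markov's inequality, the points $x$ with $\sup_{B(x,r)}|f_{\theta_i}|\le(1+\eta)a$ have measure at least $\eta/2$. By (A.2), $x_i$ is within $t=3\sqrt{\log N}$ of such a point. Hence $|f_{\theta_i}|\le(1+\eta)a$ on $B(x_i,r-t)$.
3. By concentration, $\|\Phi(x_i)\|=\sqrt\tau+o(\sqrt p)$. Also, $\|\Phi(z)-\Phi(x_i)\|\le\Lambda\bar r=o(\sqrt p)$ on $B(x_i,r)$.

For every $i$ and every $z\in B(x_i,r-t)$, we conclude that
$$y_if_{\hat\theta}(z)\ge(1-\eta)\tau-(1+\eta)^2(1-4\eta)\tau-o(p)\ge\eta\tau-o(p)>0.$$
Since $t=o(r)$ and $\eta$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Theorem 4

Fix $\varepsilon>0$, and take $\Psi$ from Assumption 4, with $\mathbb E\|\mathcal L\Psi\|^2\le D^2p$. The flow below has the form of a Nosé–Hoover thermostat [13].

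**Lemma C.1.** *Let $m=\Theta(N)$, and let $X\sim\mu^{\otimes m}$ and $g$ be independent. Fix signs $y_i$ and a symmetric matrix $M$ with $\|M\|_{\rm op}\le\kappa\le1$. There are points $z_i=z_i(X,g)$, i.i.d. from $\mu$, such that*
$$\mathbb E\Big\|\sum_iy_i\big(\Phi(z_i)-\Phi(x_i)\big)-\sqrt m\,Mg\Big\|\le\big(\varepsilon\kappa+D\kappa^2+o(1)\big)\sqrt{mp},\tag{C.4}$$
$$\mathbb E\Big(\|z_i-x_i\|-\frac{\|M\|_F+\varepsilon\kappa\sqrt p}{\sqrt m}\Big)_+=o(\bar r)\quad\text{for each }i.\tag{C.5}$$

*Proof.* Starting from $(X,g)$, solve
$$\dot x_i=\frac{y_i}{\sqrt m}\nabla\Psi(x_i)^\top Mg,\qquad\dot g=-\frac1{\sqrt m}M\sum_iy_i\,\mathcal L\Psi(x_i).$$

**Invariance.** We compute the divergence of this field with respect to the density of $(X,g)$. The variables $x_i$ contribute $-m^{-1/2}\sum_iy_i\,g^\top M\mathcal L\Psi(x_i)=\langle g,\dot g\rangle$. The variable $g$ contributes $-\langle g,\dot g\rangle$, because $\dot g$ does not depend on $g$. The total is zero, so the flow preserves the measure wherever it is defined.

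The field is smooth and integrable. Hence the length of a trajectory, up to time 2 or its explosion time, has finite mean. An exploding trajectory has infinite length, so almost surely the solution exists on $[0,1]$. Thus $(X_t,g_t)$ has the law of $(X,g)$ for each $t\le1$. Put $z_i=x_i(1)$.

**Proof of (C.4).** By invariance, $\Phi$ is almost surely differentiable at $x_i(t)$ for almost every $t$. With $\hat\Gamma(X)=\frac1m\sum_i\nabla\Phi(x_i)\nabla\Psi(x_i)^\top$,
$$\frac1{\sqrt m}\frac{d}{dt}\sum_iy_i\Phi(x_i(t))=Mg_0+M(g_t-g_0)+(\hat\Gamma(X_t)-I)Mg_t.$$
Integration by parts gives $\mathbb E\mathcal L\Psi=0$, so $\mathbb E\|\dot g_t\|^2\le\kappa^2D^2p$ at all times. The second term therefore has mean norm at most $D\kappa^2\sqrt p$.

Since $X_t$ and $g_t$ are independent, the third term has mean squared norm at most $\kappa^2\,\mathbb E\|\hat\Gamma-I\|_F^2$. The rows of $\nabla\Phi$ are orthonormal in $L^2(\mu)$, so Bessel's inequality gives
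$$\|\mathbb E\hat\Gamma-I\|_F^2=\big\|\mathbb E\,\nabla\Phi\,(\nabla\Psi-\nabla\Phi)^\top\big\|_F^2\le\varepsilon^2p.$$
Also, $\mathbb E\|\hat\Gamma-\mathbb E\hat\Gamma\|_F^2\le\|\Psi\|_{\rm Lip}^2\,p/m=o(p)$. Integrating over $t$ proves (C.4).

**Proof of (C.5).** At each time, $\sqrt m\|\dot x_i\|$ has the law of $\|\nabla\Psi(x)^\top Mg\|$. Its root mean square is at most $\|M\|_F+\varepsilon\kappa\sqrt p$, because $\Gamma=I$. Apply Lemma B.5 and integrate over $t$. ∎

*Proof of Theorem 4.* Take $\varepsilon\le\eta/2$ and a fixed integer $K\ge4$ with $(K-1)^{-1/2}\le\eta$. Discarding fewer than $K$ samples affects only $o(1)$ terms, so assume $n=Km$. Split the samples into $K$ blocks of size $m$, with sums $S_b=\sum_{i\in b}y_i\Phi(x_i)$.

By Lemma B.3, we can couple each block with a vector $G_b\sim\mathcal N(0,m\Sigma)$, independently across blocks, so that $\mathbb E\|S_b-G_b\|=o(\sqrt{np})$. Let $h$ be a standard Gaussian vector independent of everything else. Define $M$ and $g_b$ by
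$$M=\Big(\frac{\Sigma}{K-1}+\frac{\eta^2}{K}I\Big)^{1/2},\qquad\sqrt m\,Mg_b=-\frac1{K-1}\sum_{b'\ne b}G_{b'}-\frac{\eta\sqrt n}{K}\,h.$$
The right side has covariance $mM^2$. So $g_b$ is standard Gaussian and independent of block $b$. Apply Lemma C.1 to each block, with $g_b$ and $\kappa=2/\sqrt K$.

We have $\sum_b\sqrt m\,Mg_b=-\sum_bG_b-\eta\sqrt n\,h$. Summing (C.4) over the blocks gives
$$\sum_{i\le n}y_i\Phi(z_i)=-\eta\sqrt n\,h+e,\qquad\mathbb E\|e\|\le\Big(2\varepsilon+\frac{4D}{\sqrt K}+o(1)\Big)\sqrt{np}.$$
Next,
$$\frac{\|M\|_F+\varepsilon\kappa\sqrt p}{\sqrt m}=\sqrt{\frac{K\tau}{(K-1)n}+\frac{\eta^2p}{n}}+2\varepsilon\sqrt{\frac pn}\le\sqrt{\frac\tau n}+3\eta\sqrt{\frac pn}.$$
By (C.5), the set $J_0=\{i:\|z_i-x_i\|>r\}$ thus has mean size $o(n)$.

Let $\theta\in\mathcal C(X)$. Let $J$ consist of $J_0$ and the samples that $\theta$ does not $r$-fit. Then $y_if_\theta(z_i)>0$ for all $i\notin J$. Summing these inequalities, and using Lemma B.4 in each block,
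$$\eta\sqrt n\,\langle\theta,h\rangle\le\|e\|+\Big\|\sum_{i\in J}y_i\Phi(z_i)\Big\|\le\|e\|+\sqrt{K(\beta n+|J_0|)p}+\sum_bQ_b.$$
The last expression does not depend on $\theta$, and $h$ is independent of $X$. Therefore
$$\mathbb E\,w(\mathcal C(X))\le\frac1\eta\Big(2\varepsilon+\frac{4D}{\sqrt K}+\sqrt{K\beta}+o(1)\Big)\sqrt p.$$
Choose $\varepsilon$ small, then $K$ large, then $\beta$ small. ∎

### C.3 Proofs of Theorems 5 and 2

*Proof of Theorem 5.* Put $\rho=\sqrt{(q+2)/s}$, $t=2\sqrt{\log n}$ and $r_1=r+\rho+t$.

**A continuous choice of certificates.** Consider tuples $\omega=(c_i,v_i)_{i\le n}$, with $c_i\in\mathbb R^d$ and $v_i\in\mathbb R$. Give them the norm $|\omega|=\max_i\max(\|c_i\|,|v_i|)$. Define the compact convex set
$$\mathcal K(\omega)=\operatorname{conv}\{y_i\Phi(z):\ v_i\le\rho,\ z\in B(c_i,r_1)\}.$$
Call $\omega$ *good* if $\mathcal K(\omega)$ meets $U^\perp$. Choose a maximal $\frac12$-separated family $(\omega_a)$ of good tuples, and points $w_a\in\mathcal K(\omega_a)\cap U^\perp$. The sum
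$$F(\omega)=\sum_a(1-|\omega-\omega_a|)_+\,w_a$$
is locally finite, so $F$ is a continuous map into $U^\perp\cong\mathbb R^q$. If $\omega$ is good, at least one coefficient is positive.

**The partition.** Take a ball in $\mathbb R^{nd}$ of probability at least $1-1/n$. For a convex body $P$ inside it, define $\omega(P)$ by
$$c_i=\mathbb E[x_i\mid X\in P],\qquad v_i=\mathbb E\big[\|x_i-c_i\|^2\mid X\in P\big]^{1/2}.$$
This tuple depends continuously on $P$. Gromov's theorem gives a partition in which $F(\omega(P))$ has the same value $w_0$ on every cell.

On a cell, every direction has variance at most 1. The directions orthogonal to its affine subspace have total variance at most 1. Hence $\sum_iv_i^2\le q+2$, and more than $n-s$ indices satisfy $v_i\le\rho$.

Let $\mathcal A$ be the event that the hypothesis of the theorem holds for $X$, that $X$ lies in some cell $P$, and that $\|x_i-c_i\|\le v_i+t$ for all $i$. By (A.1) on each cell, $\mathbb P(\mathcal A)\ge1-\varepsilon-2/n$.

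**On $\mathcal A$, every robust interpolator is positive on $w_0$.** If $v_i\le\rho$, then $B(x_i,r)\subseteq B(c_i,r_1)$. By hypothesis, no $\theta\in U$ is therefore positive on $\mathcal K(\omega(P))$. By the separation theorem, the projection of this set onto $U$ contains $0$. So $\omega(P)$ is good.

It follows that $w_0$ is a nonnegative combination, with some positive coefficient, of points $w_a$ with $|\omega_a-\omega(P)|<1$. Each such $w_a$ is a convex combination of vectors $y_i\Phi(z)$ with
$$\|z-x_i\|\le r_1+1+(\rho+1)+t=:r_2.$$
Hence every $\theta$ that $r_2$-fits all samples satisfies $\langle\theta,w_0\rangle>0$.

**Symmetry.** Let $X'$ be obtained from $X$ by a fixed permutation of the inputs that exchanges the two classes. Then $X'$ has the law of $X$, and $\theta$ fits $X$ exactly when $-\theta$ fits $X'$.

With probability at least $1-2\varepsilon-4/n$, both $X$ and $X'$ lie in $\mathcal A$. A vector that $r_2$-fits $X$ would then satisfy both $\langle\theta,w_0\rangle>0$ and $\langle-\theta,w_0\rangle>0$. So $r^*\le r_2=r+2\rho+2t+2$. ∎

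*Proof of Theorem 2.* Apply Lemma B.1 and condition on the labels. With probability at least $1-1/N$, there is a balanced subsample of size $n\ge N-C\sqrt{N\log N}$.

Repeat the previous proof on this subsample, with $U=\{0\}$, $q=p$, $s=n$ and $r_1=0$. Since $U^\perp=\mathbb R^p$, a tuple is good as soon as some $v_i\le\rho$, and this holds on every cell. We obtain $r^*\le\sqrt{(p+2)/n}+t+2$ with probability at least $1-4/n$. ∎

### C.4 Proof of Theorem 1

The lower bound follows from Theorem 3, applied to the submodel $\Phi'$ of Lemma B.2.

For the upper bound, fix a small $\eta>0$. W.h.p., the labels allow us to keep a balanced subsample of size $N_0=2\lfloor(1-\eta)N/2\rfloor$. Put
$$s=\lceil\eta N_0\rceil,\qquad n=2\lfloor(1-2\eta)N_0/2\rfloor,\qquad q=\lceil\eta^3p'\rceil.$$

**A deterministic subspace.** Apply Theorem 4 to $\Phi'$ and $n$ balanced labels. Its radius satisfies $r\le\sqrt{\tau/N}+C\eta\bar r$. By Markov's inequality, $w(\mathcal C(X))\le4\alpha\sqrt{p'}$ with probability at least $3/4$.

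Choose $\alpha$ so small that the escape theorem applies in codimension $q$. By Fubini's theorem, there is a fixed subspace $U\subseteq\mathbb R^{p'}$ of codimension $q$ such that
$$\mathcal B=\{X\in\mathbb R^{nd}:\ U\cap\mathcal C(X)=\emptyset\}$$
has probability at least $1/2$.

**All large subsamples.** By (A.2), with probability at least $1-e^{-2N}$, there is $X'\in\mathcal B$ with $\|X-X'\|\le3\sqrt N$. At most $\beta n$ indices then have $\|x_i-x_i'\|>r_0$, where $r_0=3\sqrt{N/(\beta n)}=O(1)$. A vector that $(r+r_0)$-fits all of $X$ would $r$-fit at least $(1-\beta)n$ samples of $X'$. So no such vector lies in $U$.

Take a union bound over the at most $2^N$ balanced subsets of size $n$. Every set of more than $N_0-s$ of the retained samples contains such a subset. Thus, w.h.p., no $\theta\in U$ $(r+r_0)$-fits more than $N_0-s$ of them.

**Conclusion.** Apply Theorem 5 to the original map $\Phi$ and the subspace $AU$, which has codimension $q+o(p)$. W.h.p.,
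$$r^*\le r+r_0+2\sqrt{\frac{q+o(p)}{s}}+C\sqrt{\log N}\le\sqrt{\frac\tau N}+C\eta\bar r.$$
Since $\tau=\Theta(p)$ and $\eta$ is arbitrary, the proof is complete. ∎

## D Proofs for Random Features and NTK

Write $\sigma=\phi$ for RF and $\sigma=\phi'$ for the NTK. Let $V_J$ be the submatrix of $V$ with rows in $J$. By [24, Theorem 4.6.1] and a union bound, w.h.p.,
$$\|V_J\|_{\rm op}^2\le C\Big(1+\frac{|J|\log(ek/|J|)}{d}\Big)\qquad\text{for all nonempty }J\subseteq[k].\tag{D.1}$$
We condition on this event. In particular, $\|V\|_{\rm op}^2\le C(1+k/d)$. For both models, Assumption 6 then gives
$$\rho:=\|V\|_{\rm op}\,\bar r/\sqrt k\to0.$$

### D.1 Local Linearity

**Lemma D.1.** *Let $\mathcal R_x(u)=\sigma(V(x+u))-\sigma(Vx)-\operatorname{diag}(\sigma'(Vx))Vu$, and let $W(x)=\mathbb E_g\sup_{\|u\|\le\bar r}|g^\top\mathcal R_x(u)|$. Then $\mathbb EW(x)=o(\bar r\sqrt k)$.*

*Proof.* Let $J_x$ be the set of $j$ such that $v_j^\top x$ is within $\sqrt\rho$ of a breakpoint. Then $\mathbb E|J_x|\le C\sqrt\rho\,k$. For $\|u\|\le\bar r$, the set $J_u=\{j:|v_j^\top u|>\sqrt\rho\}$ has at most $\rho k$ elements. Put
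$$J=J_x\cup J_u,\qquad\nu=\min(1,\rho+|J_x|/k),\qquad\epsilon=\sqrt{\nu\log(e/\nu)}.$$
Then $|J|\le\nu k$, $\sqrt\rho\le\epsilon\le1$ and $\mathbb E\epsilon\to0$. Between $v_j^\top x$ and $v_j^\top(x+u)$, the derivative $\sigma'$ varies by at most $C\sqrt\rho$ if $j\notin J$, and by at most $C$ otherwise.

Suppose first that $d\le\epsilon k$. By (D.1), the Jacobian of $\mathcal R_x$ on the ball has operator norm at most
$$C(\sqrt\rho\,\|V\|_{\rm op}+\|V_J\|_{\rm op})\le C(1+\epsilon\sqrt{k/d}).$$
By (A.4), $W(x)\le C\bar r(\sqrt d+\epsilon\sqrt k)\le C\sqrt\epsilon\,\bar r\sqrt k$.

Suppose now that $d>\epsilon k$, so that $\|V\|_{\rm op}\le C/\sqrt\epsilon$. We have $|\mathcal R_x(u)_j|\le C(\sqrt\rho+\mathbf 1_{j\in J})|v_j^\top u|$. By Cauchy–Schwarz,
$$W(x)\le C\|V\|_{\rm op}\bar r\;\mathbb E\Big[\sqrt\rho\,\|g\|+\max_{|J|\le\nu k}\|g_J\|\Big]\le C\|V\|_{\rm op}\bar r\,\epsilon\sqrt k\le C\sqrt\epsilon\,\bar r\sqrt k.$$
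Averaging over $x$ proves the claim. ∎

**Random features.** We have $\|\Phi_{\rm RF}\|_{\rm Lip}^2\le C(1+k/d)=o(N)$. By Lemma D.1, $\Phi_{\rm RF}$ is locally linear.

**NTK.** Let $\tilde\Phi$ be $\Phi_{\rm NTK}$ composed with the projection onto $B(0,3\sqrt d)$. On this ball $\|\sigma(Vx)\|\le C\sqrt{k+d}$, so $\|\tilde\Phi\|_{\rm Lip}^2\le C(k+d)=o(N)$.

For $\|x\|\le2\sqrt d$ and $\|u\|\le\bar r=o(\sqrt d)$, the Taylor remainder of $\tilde\Phi$ is
$$\mathcal R_x(u)\otimes x+\big(\sigma(V(x+u))-\sigma(Vx)\big)\otimes u.$$
The first term contributes at most $2\sqrt d\,\mathbb EW=o(\bar r\sqrt p)$ to $\mathbb E\operatorname{Rem}_{\tilde\Phi}$. The second is $C\|V\|_{\rm op}\bar r$-Lipschitz in $u$, so by (A.4) it contributes at most $C\rho\,\bar r\sqrt p$. The event $\|x\|>2\sqrt d$ contributes at most $2e^{-d/2}\|\tilde\Phi\|_{\rm Lip}\,\bar r\sqrt p$. Hence $\tilde\Phi$ is locally linear.

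### D.2 The Matrices $\Sigma$ and $\Gamma$

For RF, let $U=\mathbb R^k$ and $c_m=\hat\phi_m^2$. For the NTK, write $\theta=(a_j)_{j\le k}$ with $a_j\in\mathbb R^d$, let $U=\{\theta:a_j\perp v_j\text{ for all }j\}$, and let $c_m=m\hat\phi_m^2$.

In both cases $U$ has codimension $o(p)$. We have $\sum_mmc_m<\infty$, because $\sigma$ is Lipschitz. Infinitely many $c_m$ are nonzero, because $\sigma$ is not a polynomial.

For $\theta\in U$, the degree-$m$ Hermite component of $f_\theta$ is $\pm\sqrt{c_m}$ times
$$\sum_j\theta_jh_m(v_j^\top x)\quad\text{(RF)},\qquad\sum_j(a_j^\top x)\,h_{m-1}(v_j^\top x)\quad\text{(NTK)}.$$
Let $\theta^\top Q_m\theta$ be the second moment of this sum. As quadratic forms on $U$,
$$\Sigma=\sum_{m\ge1}c_mQ_m,\qquad\Gamma=\sum_{m\ge1}mc_mQ_m.\tag{D.2}$$
Each $Q_m$ is positive semidefinite, has rank at most $d^m$, and has identity diagonal blocks.

Let $t=v_j^\top v_l$ with $j\ne l$. For RF, the entry $(j,l)$ of $Q_m$ is $t^m$. For the NTK, Wick's formula shows that block $(j,l)$ is the bilinear form
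$$(a_j^\top a_l)\,t^{m-1}+(m-1)(a_j^\top v_l)(a_l^\top v_j)\,t^{m-2}.$$
Since $\mathbb Et^{2i}\le C_id^{-i}$, both models satisfy
$$\mathbb E_V\|Q_m-I\|_F^2\le C_m\,p^2/d^m.$$

Take $\ell$ with $p\ll d^{\ell+1}$. For each fixed $m>\ell$, we get $\mathbb E_V\|Q_m-I\|_*=o(p)$. We also always have $\|Q_m-I\|_*\le2p$. By dominated convergence and Markov's inequality, w.h.p.,
$$\sum_{m>\ell}mc_m\|Q_m-I\|_*=o(p).$$
A symmetric matrix of nuclear norm $o(p)$ has operator norm $o(1)$ on a subspace of codimension $o(p)$. On such a subspace, therefore,
$$\sum_{m>\ell}c_mQ_m=(a+o(1))I,\qquad\sum_{m>\ell}mc_mQ_m=(b+o(1))I,\tag{D.3}$$
where $a=\sum_{m>\ell}c_m>0$ and $b=\sum_{m>\ell}mc_m$.

### D.3 Proof of Theorem 6

**Assumption 3.** Let $\Phi_m$ be the degree-$m$ Hermite component of $\Phi$. For RF, $\mathbb E\|\Phi_m\|^2=pc_m$. For the NTK, $\mathbb E\|\Phi_m\|^2\le pc_m+kc_m'$. Here the $c_m'$ are the squared Hermite coefficients of $t\mapsto t\sigma(t)$, and $\sum_mmc_m'<\infty$.

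Thus $\operatorname{tr}\Gamma=\sum_mm\,\mathbb E\|\Phi_m\|^2=O(p)$. Together with (D.2) and (D.3), this gives Assumption 3.

**The cutoff.** Since $p\le d^C$, the maps $\tilde\Phi$ and $\Phi_{\rm NTK}$ differ by $O(e^{-cd})$ in Gaussian Sobolev norm. Their matrices $\Sigma$ and $\Gamma$ thus differ by $o(1)$ in operator norm. So $\tilde\Phi$ satisfies Assumption 3 too. Applying (3.1) on the subspace where $\Sigma\succeq cI$, the two values of $\tau$ differ by $o(p)$.

W.h.p., all $\|x_i\|\le2\sqrt d$, and then the two maps agree on every $B(x_i,\sqrt d)$. Both robust radii are $o(\sqrt d)$ by Theorem 2, so they coincide. We may therefore use $\tilde\Phi$ in place of $\Phi_{\rm NTK}$.

**Assumption 4.** Local linearity was proved in Appendix D.1. For fixed $t>0$, let
$$\Psi(x)=\mathbb E_{x'\sim\mu}\,\Phi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,x'\big).$$
This map is smooth. It is locally linear by Jensen's inequality, because the argument of $\Phi$ has law $\mu$ and a perturbation $u$ becomes $e^{-t}u$. Its Hermite components are $e^{-tm}\Phi_m$. Hence $\mathbb E\|\mathcal L\Psi\|^2\le\operatorname{tr}\Gamma/t=O(p)$, and
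$$\mathbb E\|\nabla\Phi-\nabla\Psi\|_F^2\le p\sum_mmc_m(1-e^{-tm})^2+o(p).$$
The sum tends to zero with $t$, which proves Assumption 4.

**Conclusion.** Theorem 1 now gives the first claim. If also $d^\ell\ll p$, restrict further to the common kernel of $Q_1,\dots,Q_\ell$, which has codimension $o(p)$. By (D.2) and (D.3), $\Sigma=(a+o(1))I$ and $\Gamma=(b+o(1))I$ on the resulting subspace. By (3.1), $\tau=(a/b+o(1))p$. Since $b/a$ equals $\lambda_{\rm RF}$ or $\lambda_{\rm NTK}$, the second claim follows. ∎
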